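# NestedHess: Dimension-Free Estimation of ReLU Network Feature Interactions via Symmetry

Claude

*Autonomous unpublished manuscript*

## Abstract

SmoothHess measures the feature interactions of a ReLU network by the Hessian of its Gaussian smoothing. The known guarantee for estimating this matrix to spectral error $\varepsilon$ needs order $d/\varepsilon^2$ gradient calls in input dimension $d$. We show that the factor $d$ is a real cost of the Monte-Carlo estimator, and that a different estimator removes it. Our estimator, *NestedHess*, combines the symmetry of the Hessian with nested subspaces learned from the gradients. For every $L$-Lipschitz function and every smoothing covariance $\Sigma\succeq\sigma^2I$, it achieves error $\varepsilon$ with probability $1-\gamma$ from
$$O\!\left(\frac{L^2}{\sigma^2\varepsilon^2}\log\frac1\gamma\right)$$
independent gradient samples. The constant is absolute, and no rank or spectral decay assumption is made. In high dimension we prove a matching lower bound, which holds for adaptive algorithms on ReLU networks.

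## 1 Introduction

Understanding a prediction often requires knowing which input features act together. For smooth models, the Hessian records these pairwise effects [2]. For a ReLU network it vanishes almost everywhere. Torop et al. [1] therefore proposed *SmoothHess*, which first convolves the network with a Gaussian and then differentiates twice. They estimate it by averaging outer products of perturbations and gradients.

Their main theorem concerns piecewise-linear functions. It guarantees spectral error $\varepsilon$ with probability $1-\gamma$ from $O((d+\log(1/\gamma))/\varepsilon^2)$ gradient calls, with unspecified constants depending on the network and the covariance. For images, $d$ can exceed $10^5$, and even storing the estimate is difficult. Finding the leading eigenvectors without forming the matrix is left open in [1].

In this work we show that the number of gradient calls need not depend on $d$. Each off-diagonal entry of SmoothHess has two unbiased estimates, one from each side of the diagonal. In a suitable basis their variances can be very different. The estimator of [1] averages the two, whereas we learn the basis and keep the better one.

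Our **main contributions** are:

- We show that the estimator of [1] needs order $d/\varepsilon^2$ samples on a network with two neurons (Proposition 1).
- We introduce *NestedHess* and prove that it needs only $O(L^2\sigma^{-2}\varepsilon^{-2}\log(1/\gamma))$ gradient calls for any Lipschitz function (Theorem 1). It returns a factored matrix, from which eigenvectors can be read off.
- We prove that no algorithm has a better dimension-free guarantee, up to an absolute constant (Theorem 2).

Sec. 2 reviews related work and Sec. 3 fixes the setting. Sec. 4 gives the estimator and states our results. Sec. 5 discusses limitations. Proofs are in the appendices.

## 2 Related Work

**Hessian Estimation by Smoothing:** The identity behind SmoothHess builds on a form of Stein's Lemma due to Lin et al. [3]. Related estimators use function values [4, 5]. Guan and So [6, Prop. 3.4] analyze a symmetrized gradient-based estimator for smoothing over a ball. Their bound assumes a Lipschitz gradient and needs order $d^2\log d$ samples at fixed accuracy.

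The estimator of [1] is a symmetrized sample cross-moment. Chen and Sanz-Alonso [7] give sharp bounds for sub-Gaussian cross-covariances in terms of the effective ranks of the two factors. Under isotropic smoothing, one of these ranks equals $d$.

**Active Subspaces:** The leading eigenspaces of $\mathbb E[\nabla f\nabla f^T]$ are a standard tool for dimension reduction [8]. This matrix can be estimated at a cost governed by its intrinsic dimension [9, 10]. We use these eigenspaces at all dyadic scales together, in order to estimate a different matrix.

**Techniques:** Several steps adapt known ideas. Trimming a sample to reduce its spectral norm comes from robust mean estimation, as does its analysis by minimax duality and Gaussian rounding [11, 12, 13]. Lemma 4 is a PAC-Bayesian margin bound in the manner of [14]. Lemma 7 uses the chaos inequality of Krahmer et al. [15] and a perceptron covering argument as in Zhang [16]. Confidence is amplified by the median rule of Nemirovski and Yudin (see [17]). Our lower bound adapts the Wigner matrix argument used for trace estimation [18, 19].

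To our knowledge, no earlier guarantee for the smoothed Hessian of a general Lipschitz function is independent of $d$.

## 3 Technical Preliminary

**Notation:** We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\|\cdot\|_F$ for the Frobenius norm. The letters $c,C$ denote positive absolute constants, and $a\lesssim b$ means $a\le Cb$. Throughout, $f:\mathbb R^d\to\mathbb R$ is $L$-Lipschitz. This covers the logits, internal neurons and SoftMax probabilities of a ReLU network.

**SmoothHess:** Fix $x_0\in\mathbb R^d$ and $\Sigma\succeq\sigma^2I$ with $\sigma>0$. Let $q_\Sigma$ be the density of $\mathcal N(0,\Sigma)$. The target is
$$H=\nabla^2(f*q_\Sigma)(x_0).$$
A *sample* costs one gradient call and consists of the pair
$$z=\Sigma^{-1}\delta,\qquad g=\nabla f(x_0+\delta),\qquad \delta\sim\mathcal N(0,\Sigma).$$

**Lemma 1** (Torop et al. [1, Prop. 1]). *For every Lipschitz $f$, we have $H=\mathbb E[zg^T]$.*

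Given $N$ independent samples, the estimator of [1] is
$$\hat H^{\rm MC}_N=\frac1{2N}\sum_{i=1}^N\left(z_ig_i^T+g_iz_i^T\right).$$

## 4 NestedHess

**The Cost of Averaging:** A sharper analysis of $\hat H_N^{\rm MC}$ cannot remove the dimension.

**Proposition 1.** *Let $d\ge2$, $f(x)=L|x_1|$, $x_0=0$ and $\Sigma=\sigma^2I$. Then*
$$\|\hat H_N^{\rm MC}-H\|\ge\frac L{2\sigma}\sqrt{\chi/N},$$
*where $\chi$ is chi-squared with $d-1$ degrees of freedom. Hence error $\varepsilon$ with probability $1/2$ requires $N\ge c\,dL^2/(\sigma\varepsilon)^2$.*

The proof is in App. B.

**Symmetry as Variance Reduction:** The following heuristic motivates our construction. Work in an eigenbasis of $\mathbb E[gg^T]$, with eigenvalues $\ell_1\ge\ell_2\ge\cdots$. The $(i,j)$ and $(j,i)$ entries of $zg^T$ both have mean $H_{ij}$. Their variances are roughly $\ell_j/\sigma^2$ and $\ell_i/\sigma^2$.

Averaging the two puts variance of order $d\ell_1/\sigma^2$ into the first row. Choosing the better one gives row $i$ a total variance of about
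$$\sigma^{-2}\sum_j\min(\ell_i,\ell_j)\le L^2/\sigma^2 .$$
The eigenbasis is unknown, so we learn a substitute from a pilot sample.

**Definition 1** (NestedHess). Let $n=2^J$ and $R\ge1$. For $b=0,\dots,J$, put $k_b=2^b$ and $m_b=k_b^2/n$. One *run* has three steps.

1. *Pilot.* Draw $n$ gradients $g_i'$ and let $S=\frac1n\sum_ig_i'g_i'^T$. Let $Q_b$ project onto the first $\min(k_b,\operatorname{rank}S)$ vectors of an eigenbasis of $S$, ordered by decreasing eigenvalue. Put $Q_{-1}=0$ and $P_b=Q_b-Q_{b-1}$.

2. *Trimming.* Draw $n$ fresh samples $(z_i,g_i)$. For each $b$, solve
$$\min_{w\in[0,1]^n}\Big\|\sum_iw_iP_bg_ig_i^TP_b\Big\|\quad\text{s.t.}\quad\sum_i(1-w_i)\le m_b, \tag{1}$$
and keep the indices $K_b=\{i:w_i\ge1/2\}$.

3. *Reflection.* Form the block upper triangular matrix
$$U=\frac1n\sum_{b=0}^J\sum_{i\in K_b}(Q_bz_i)(P_bg_i)^T,$$
and return $\mathcal S(U)=U+U^T-\frac12\sum_bP_b(U+U^T)P_b$.

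Perform $R$ independent runs. For each output, find the smallest spectral-norm ball centered there that contains more than half of the outputs. NestedHess, denoted $\hat H$, is an output for which this radius is least.

The procedure makes $2nR$ non-adaptive gradient calls and does not need to know $L$.

**Theorem 1.** *Let $f:\mathbb R^d\to\mathbb R$ be $L$-Lipschitz, $x_0\in\mathbb R^d$, $\Sigma\succeq\sigma^2I$ and $\gamma\in(0,1/2]$. With $R=\lceil4\log(1/\gamma)\rceil$,*
$$\mathbb P\left(\|\hat H-H\|>\frac{CL}{\sigma\sqrt n}\right)\le\gamma .$$
*Consequently, for $0<\varepsilon\le L/\sigma$, error $\varepsilon$ is achieved with probability $1-\gamma$ using $O(N_*)$ gradient calls, where*
$$N_*=\frac{L^2}{\sigma^2\varepsilon^2}\log\frac1\gamma .$$

The proof, in App. C, must avoid logarithmic losses in three places. The pilot can miss rare gradient directions, the fresh sample can overrepresent them, and $z$ and $g$ are dependent. We handle the first two by comparing tail probabilities and by trimming. For the third, we bound each block by chaining and combine the blocks by decoupling.

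Apart from drawing the samples, NestedHess takes $d\cdot\operatorname{poly}(N_*)$ arithmetic operations. Its output can be reduced to rank at most $L^2/(\sigma\varepsilon)^2$, at the cost of tripling the error (App. E).

**Optimality:** We now allow any randomized algorithm that chooses points adaptively and receives both $f$ and $\nabla f$. At a kink, the oracle may return the gradient of any adjacent linear piece.

**Theorem 2.** *Let $\Sigma=\sigma^2I$, $0<\varepsilon\le cL/\sigma$, $0<\gamma\le1/40$ and $d\ge CN_*$. Suppose an algorithm makes at most $N$ queries and, for every $L$-Lipschitz ReLU network, estimates $H_{11}$ within $\varepsilon$ with probability at least $1-\gamma$. Then $N\ge cN_*$.*

Thus, in high dimension, estimating the whole matrix in spectral norm has the same worst-case cost as estimating one entry, namely $\Theta(N_*)$. The proof is in App. D.

## 5 Conclusion and Future Work

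SmoothHess can be estimated in spectral norm at the scalar Monte-Carlo rate in every dimension, and no better dimension-free rate is possible. A natural next question is whether the same holds for higher-order interaction tensors.

**Limitations:** Our results are theoretical. We have not run experiments or optimized constants. NestedHess is in general biased, and it solves semidefinite programs whose size grows with $n$. Theorem 2 requires large $d$, so it does not exclude faster rates in low dimension.

## A Societal Impacts

Cheaper interaction estimates may make large models easier to audit. Our guarantees concern numerical error only. They do not show that an interaction is causal or that a prediction is reliable.

## B Proof of Proposition 1

Since $f$ depends only on $x_1$, we have $H_{j1}=0$ for $j\ge2$. The corresponding entries of $\hat H_N^{\rm MC}$ are
$$\frac{L}{2N\sigma^2}\sum_i\delta_{ij}\operatorname{sign}(\delta_{i1}).$$
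Given the signs, these are independent $\mathcal N(0,L^2/(4N\sigma^2))$ variables. The spectral norm of the error is at least the norm of its first column. ∎

## C Proof of Theorem 1

### C.1 Preliminary

Let $\xi,\xi'$ be independent vectors of independent uniform signs. For a metric space $(T,\rho)$, let $\mathsf N(T,\rho,t)$ be the least number of sets of diameter at most $2t$ that cover $T$. Put
$$\mathcal D(T,\rho)=\int_0^\infty\sqrt{\log\mathsf N(T,\rho,t)}\,dt .$$
Intersecting covers gives $\mathcal D(T,\rho_1+\rho_2)\lesssim\mathcal D(T,\rho_1)+\mathcal D(T,\rho_2)$. We use four published results.

**Lemma 2.**

(a) (Chaos bound [15, Thm. 3.5(a) and Eq. (2.1)].) *For a bounded set $\mathcal M$ of matrices,*
$$\mathbb E\sup_{M\in\mathcal M}\|M\xi\|^2\lesssim\sup_{M\in\mathcal M}\|M\|_F^2+\mathcal D(\mathcal M,\|\cdot\|)^2 .$$

(b) (Decoupling [15, Thm. 2.4].) *For matrices $M_{ij}$,*
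$$\mathbb E\Big\|\sum_{i\ne j}\xi_i\xi_jM_{ij}\Big\|\le4\,\mathbb E\Big\|\sum_{i,j}\xi_i\xi_j'M_{ij}\Big\| .$$

(c) (Dual Sudakov inequality [20, Sec. 3.3].) *Let $\mathbb B$ be the unit ball of a Euclidean space, $\zeta$ a standard Gaussian vector in it, and $\|\cdot\|_*$ any norm. Then $\log\mathsf N(\mathbb B,\|\cdot\|_*,t)\lesssim(\mathbb E\|\zeta\|_*)^2/t^2$.*

(d) (Symmetrization [21, Lemma 2.3.7].) *Let $Y_1,\dots,Y_n$ be i.i.d., with $\operatorname{Var}\phi(Y_1)\le4$ for all $\phi\in\mathcal F$. For $x\ge\sqrt{32n}$,*
$$\mathbb P\Big(\sup_{\mathcal F}\Big|\sum_i(\phi(Y_i)-\mathbb E\phi)\Big|>x\Big)\le4\,\mathbb P\Big(\sup_{\mathcal F}\Big|\sum_i\xi_i\phi(Y_i)\Big|>\frac x4\Big).$$

**Normalization.** The estimator is homogeneous in $z$ and in $g$. Replacing them by $\sigma z$ and $g/L$, we may assume that $z$ is centered Gaussian with covariance at most $I$, that $\|g\|\le1$, and that $H=\mathbb E[zg^T]$ is symmetric. We first show that one run has error $O(n^{-1/2})$ with probability at least $7/8$.

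Let $\mathbb B_b$ be the unit ball of the range of $P_b$. Let $\psi_\tau$ clip a real number to $[-\tau,\tau]$. Define the following functions of the pilot:
$$\mu_b=\|P_bSP_b\|,\qquad\lambda_b=\mu_b+\frac1{\sqrt{nk_b}},\qquad s_b=k_b\lambda_b,\qquad\tau_b=\frac n{k_b}\sqrt{\lambda_b}.$$

If $b\ge1$ and $P_b\ne0$, then $P_{b-1}$ has rank at least $k_b/4$, so $k_b\mu_b\le4\operatorname{tr}(P_{b-1}S)$. Since $\operatorname{tr}S\le1$, this gives $\sum_bk_b\mu_b\le5$. Also $\sum_b\sqrt{k_b/n}\le4$. Therefore
$$\sum_bs_b\le9,\qquad\lambda_b\ge\frac1n,\qquad m_b\tau_b^2=n\lambda_b,\qquad\log^2(e+n\tau_b^2)\lesssim n\lambda_b. \tag{2}$$
The last bound follows from $n\tau_b^2\le9(n/k_b)^3$ and $n\lambda_b\ge\sqrt{n/k_b}$.

**Regularity of the perturbations.** Call vectors $a_1,\dots,a_n$ *$(k,\alpha)$-regular* if, for every nonempty $T\subseteq\{1,\dots,n\}$,
$$\Big\|\sum_{i\in T}a_ia_i^T\Big\|\le\alpha^2\Big(k+|T|\log\frac{en}{|T|}\Big),\qquad\text{and}\qquad\sum_{i=1}^n(\|a_i\|^2-k)_+^2\le\alpha^4nk. \tag{3}$$
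Since $j\log(en/j)\le2\sqrt{nj}$, regularity implies
$$\Big\|\sum_ix_ia_i\Big\|\lesssim\alpha\sqrt k\,\|x\|\quad\text{whenever }|\operatorname{supp}x|\lesssim k^2/n. \tag{4}$$

**Lemma 3.** *Fix the pilot. There are random variables $\alpha_b$ with $\mathbb E\alpha_b^4\lesssim1$ such that $(Q_bz_i)_i$ is $(k_b,\alpha_b)$-regular. Moreover, $\omega_u(z)=\max_b|u^TQ_bz|$ satisfies*
$$\sup_{\|u\|\le1}\mathbb E\,\omega_u(z)^2\le4,\qquad\mathbb E\sup_{\|u\|\le1}\sum_i\omega_u(z_i)^2\lesssim n .$$

*Proof.* Let $|T|=j$ and $x\ge1$. By the standard Gaussian matrix bound, the matrix with columns $(Q_bz_i)_{i\in T}$ has norm at most
$$\sqrt{k_b}+\sqrt j+\sqrt{2(1+x)j\log(en/j)},$$
except with probability $e^{-(1+x)j\log(en/j)}$. Summing over all $T$ gives failure probability at most $\sum_{j\geq1}e^{-xj}\le2e^{-x}$. So the least $\alpha^2$ satisfying the first condition in (3) has an exponential tail. For the second condition, use $\mathbb E\|Q_bz\|^2\le k_b$ and $\operatorname{Var}\|Q_bz\|^2\le2k_b$.

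If $z$ has covariance $I$, then $(u^TQ_bz)_b$ is a martingale, and Doob's inequality gives $\mathbb E\omega_u^2\le4$. The general case follows from Jensen's inequality after adding an independent Gaussian that brings the covariance up to $I$.

Finally, $u\mapsto(\sum_i\omega_u(z_i)^2)^{1/2}$ is a seminorm that depends only on $Q_Ju$. For a fixed $u$ in the unit ball, it has mean at most $2\sqrt n$ and is 1-Lipschitz in $(z_i)_i$. Apply Gaussian concentration on a $1/2$-net of the unit ball of the range of $Q_J$, of size at most $5^n$. ∎

### C.2 Bias and Trimming

Put $r(t)=\min\{1,\log(e+nt^2)/(nt^2)\}$.

**Lemma 4.** *Let $\nu$ be the law of $g$, and $\nu_n$ the empirical law of $n$ independent copies. With probability at least $0.99$, for all $\|v\|\le1$ and $t>0$,*
$$\nu(|v^Tg|>t)\le2\nu_n(|v^Tg|>t/6)+Cr(t),$$
*and the same holds with $\nu$ and $\nu_n$ exchanged.*

*Proof.* For a fixed set $D$, the binomial moment generating function gives
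$$\mathbb E\,e^{\frac n2(\nu(D)-2\nu_n(D))}\le1,\qquad\mathbb E\,e^{\frac n2(\nu_n(D)-2\nu(D))}\le1 .$$
For each integer $j\ge0$ with $\theta=2^j/\sqrt n\le1$, set
$$\Lambda=\log(e+n\theta^2),\qquad\eta^2=\theta^2/(2\Lambda),\qquad D_w=\{g:|w^Tg|>2\theta\}.$$
Integrate the two exponentials for $D_w$ over $w\sim\mathcal N(0,\eta^2I)$. By Markov's inequality and a union bound, with probability at least $0.99$ both integrals are at most $400\cdot2^j$ for every $j$.

The relative entropy of $\mathcal N(v,\eta^2I)$ with respect to $\mathcal N(0,\eta^2I)$ is at most $\Lambda/\theta^2$. The Donsker–Varadhan inequality therefore gives, for all $\|v\|\le1$,
$$\mathbb E_{w\sim\mathcal N(v,\eta^2I)}[\nu(D_w)-2\nu_n(D_w)]\le\frac2n\Big(\frac\Lambda{\theta^2}+\log(400\cdot2^j)\Big)\lesssim\frac\Lambda{n\theta^2}.$$
For each $\|g\|\le1$, the probability over $w$ that $|(w-v)^Tg|>\theta$ is at most $2e^{-\Lambda}\le2/(n\theta^2)$. Hence
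$$\nu(|v^Tg|>3\theta)\le2\nu_n(|v^Tg|>\theta)+C\Lambda/(n\theta^2).$$
The same argument applies with the measures exchanged.

For $3/\sqrt n\le t<1$, choose $\theta$ with $3\theta\le t<6\theta$. For $t<3/\sqrt n$ we have $r(t)\ge1/9$, and for $t\ge1$ the left side vanishes. ∎

Let $\mathcal E'$ and $\mathcal E$ be the events of Lemma 4 for the pilot and the fresh sample, respectively.

**Lemma 5.** *On $\mathcal E'$, we have $\|H(I-Q_J)\|\lesssim n^{-1/2}$. Also, for every $b$ and $v\in\mathbb B_b$,*
$$\|Hv-\mathbb E[z\,\psi_{\tau_b}(v^Tg)]\|\lesssim\sqrt{s_b/n}.$$

*Proof.* For a unit vector $u$ and an event $D$, Hölder's inequality gives $\mathbb E[|u^Tz|1_D]\lesssim\mathbb P(D)^{3/4}$. So, for any $\tau\ge0$,
$$\|Hv-\mathbb E[z\,\psi_\tau(v^Tg)]\|\lesssim\int_\tau^\infty\nu(|v^Tg|>t)^{3/4}\,dt. \tag{5}$$

A unit vector $v$ with $Q_Jv=0$ is orthogonal to all pilot gradients. Taking $\tau=0$ and using Lemma 4 gives $\|Hv\|\lesssim\int_0^\infty r(t)^{3/4}dt\lesssim n^{-1/2}$.

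Now let $v\in\mathbb B_b$ and $x\ge1$. Lemma 4, Markov's inequality for the pilot, and (2) give
$$\nu(|v^Tg|>x\tau_b)\lesssim\frac{\mu_b+\log(e+nx^2\tau_b^2)/n}{x^2\tau_b^2}\lesssim\Big(\frac{k_b}n\Big)^2\frac{\log(ex)}{x^2}.$$
With $\tau=\tau_b$, the right side of (5) is thus at most $C\tau_b(k_b/n)^{3/2}=C\sqrt{s_b/n}$. ∎

**Lemma 6.** *On $\mathcal E'\cap\mathcal E$, for every $b$,*
$$|K_b^c|\le2m_b,\qquad\Big\|\sum_{i\in K_b}P_bg_ig_i^TP_b\Big\|\lesssim n\lambda_b .$$

*Proof.* The first claim follows from the constraint in (1). For the second, it suffices to show that the value of (1) is $O(n\lambda_b)$. We may assume $P_b\ne0$.

Let $\nu_n'$ and $\nu_n$ be the pilot and fresh empirical laws. Two applications of Lemma 4 give
$$\nu_n(|v^Tg|>t)\le4\nu_n'(|v^Tg|>t/36)+Cr(t).$$
Integrating against $2t\,dt$ on $[0,\tau]$, we obtain for all $v\in\mathbb B_b$ and $\tau>0$
$$\sum_i\min\{(v^Tg_i)^2,\tau^2\}\lesssim n\mu_b+\log^2(e+n\tau^2). \tag{6}$$
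For any $v$ in the range of $P_b$, the same holds with an extra factor $\max(1,\|v\|^2)$.

Let $\rho\succeq0$ have trace one and be supported on that range, and put $p_i=g_i^T\rho g_i$. For $v\sim\mathcal N(0,\rho)$ we have
$$\mathbb E\min\{(v^Tg_i)^2,\tau^2\}\ge c\min(p_i,\tau^2),\qquad\mathbb E\max(1,\|v\|^2)\le2 .$$
Average (6) over $v$, with $\tau=\kappa\tau_b$ and $\kappa\ge1$. By (2),
$$\sum_i\min(p_i,\kappa^2\tau_b^2)\le C\log^2(e\kappa)\,n\lambda_b .$$
Since $n\lambda_b=m_b\tau_b^2$, a large absolute $\kappa$ leaves at most $m_b$ indices with $p_i>\kappa^2\tau_b^2$. Give these weight zero and the others weight one. This $w$ is feasible, and $\sum_iw_ig_i^T\rho g_i\lesssim n\lambda_b$.

The last sum is bilinear in $(w,\rho)$, and both variables range over compact convex sets. The minimax theorem gives one feasible $w$ that works for all $\rho$. ∎

### C.3 Fluctuations

**Lemma 7.** *Let $1\le k\le n$ and $1/n\le\lambda\le9/k$. Let $a_1,\dots,a_n$ be $(k,\alpha)$-regular. Let $y_1,\dots,y_n$ span a space of dimension at most $k$, with $\|y_i\|\le1$ and $\|\sum_iy_iy_i^T\|\lesssim n\lambda$. Then*
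$$\mathbb E_\xi\Big\|\sum_i\xi_ia_iy_i^T\Big\|^2\lesssim\alpha^2n\sqrt{k\lambda}.$$

*Proof.* Let $\mathbb B$ be the unit ball of the span of the $y_i$, and put $\tau=n\sqrt\lambda/k$. Define $h(v)_i=\psi_\tau(v^Ty_i)$ and $\mathcal H=\{h(v):v\in\mathbb B\}$.

The vector $(v^Ty_i)_i-h(v)$ has squared norm $O(n\lambda)$ and $O(n\lambda/\tau^2)=O(k^2/n)$ nonzero entries. By (4), it contributes $O(\alpha^2nk\lambda)$ to the squared norm. This is acceptable because $k\lambda\le9$. It remains to bound $\mathbb E\sup_{h\in\mathcal H}\|M_h\xi\|^2$, where $M_h$ has columns $h_ia_i$. We use Lemma 2(a).

*Frobenius norm.* For $h\in\mathcal H$ we have $\sum_ih_i^4\le\sum_ih_i^2\lesssim n\lambda$. By (3) and Cauchy–Schwarz,
$$\|M_h\|_F^2\le k\|h\|^2+\alpha^2\sqrt{nk}\Big(\sum_ih_i^4\Big)^{1/2}\lesssim(1+\alpha^2)\,n\sqrt{k\lambda}.$$
Here and below we take $\alpha\ge1$, as a convention in the definition of regularity. Replacing $\alpha_b$ by $\max(1,\alpha_b)$ preserves Lemma 3.

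*Spectral distance.* For $x\in\mathbb R^n$, put $|x|_p=(\frac1n\sum_i|x_i|^p)^{1/p}$, and let $x_1^*\ge x_2^*\ge\cdots$ be the sorted absolute values. Integrating (3) over the level sets $\{i:x_i^2>t\}$ gives
$$\|M_x\|^2\le\alpha^2\Big(k\|x\|_\infty^2+\sum_j(x_j^*)^2\log\frac{en}j\Big)\lesssim\alpha^2\big(k\|x\|_\infty^2+n|x|_3^2\big).$$
The last step uses Hölder's inequality and $\sum_j\log^3(en/j)\lesssim n$. Also $|x|_3^2\le|x|_2|x|_6$, and $|h-h'|_2\lesssim\sqrt\lambda$ on $\mathcal H$. Hence
$$\mathcal D(\{M_h\},\|\cdot\|)\lesssim\alpha\sqrt k\,\mathcal D(\mathcal H,\|\cdot\|_\infty)+\alpha\sqrt n\,\lambda^{1/4}\,\mathcal D(\mathcal H,|\cdot|_6^{1/2}). \tag{7}$$
Since $\psi_\tau$ is 1-Lipschitz, any cover of the unclipped vectors yields a cover of $\mathcal H$.

*First integral.* Given $v\in\mathbb B$ and $t>0$, start from $w=0$. While some $i$ has $|(v-w)^Ty_i|>t$, add $\pm ty_i$ to $w$, with the sign of that inner product. Each step lowers $\|v-w\|^2$ by at least $t^2$, so there are at most $p=\lfloor t^{-2}\rfloor$ steps. Counting the possible endpoints gives $\mathsf N(\mathcal H,\|\cdot\|_\infty,t)\le\binom{2n+p}{p}$.

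The logarithm of this count is $O(t^{-2}\log(e+nt^2))$ for $t\ge n^{-1/2}$, and $O(n\log(e/(nt^2)))$ for smaller $t$. For $t\ge\tau$, one set covers $\mathcal H$. As $n\tau^2\le9(n/k)^3$,
$$\mathcal D(\mathcal H,\|\cdot\|_\infty)\lesssim\log^{3/2}(e+n\tau^2)\lesssim(n/k)^{1/4}.$$

*Second integral.* The norm $\|v\|_*=|(v^Ty_i)_i|_6$ has Gaussian mean at most $15^{1/6}$. Lemma 2(c) gives $\log\mathsf N(\mathbb B,\|\cdot\|_*,t)\lesssim t^{-2}$. For $t\le k^{-1/2}$, refining the cover at scale $k^{-1/2}$ by the volume bound gives $O(k\log(e/(t\sqrt k)))$ instead. Therefore
$$\mathcal D(\mathcal H,|\cdot|_6^{1/2})\lesssim\int_0^{k^{-1/4}}\sqrt{k\log\frac e{t^2\sqrt k}}\,dt+\int_{k^{-1/4}}^\infty\frac{dt}{t^2}\lesssim k^{1/4}.$$

Since $\lambda\ge1/n$, both terms of (7) are $O(\alpha\sqrt n\,(k\lambda)^{1/4})$. Lemma 2(a) completes the proof. ∎

Write $B_i=\sum_b1_{\{i\in K_b\}}(Q_bz_i)(P_bg_i)^T$, so that $U=\frac1n\sum_iB_i$.

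**Lemma 8.** *Fix a pilot in $\mathcal E'$, and let $X=\sum_i\xi_iB_i$. Then $\mathbb E[1_{\mathcal E}\|X\|^2]\lesssim n$.*

*Proof.* Fix also a fresh sample in $\mathcal E$. Let $X'=\sum_i\xi_i'B_i$ and $Y=XX'^T$. By Lemma 2(b),
$$\mathbb E_\xi\|X\|^2\le\Big\|\sum_iB_iB_i^T\Big\|+4\,\mathbb E_{\xi,\xi'}\|Y\| .$$
The $P_b$ are mutually orthogonal, so $\|B_i^Tu\|^2\le\omega_u(z_i)^2\|g_i\|^2$. By Lemma 3, the first term has expectation $O(n)$.

For the second term, write $Y=\sum_aQ_aYP_a+\sum_aP_aYQ_{a-1}$. Any matrices $Z_a$ satisfy $\|\sum_aZ_aP_a\|^2\le\sum_a\|Z_aP_a\|^2$. Since $Y^T$ has the same law as $Y$,
$$\mathbb E_{\xi,\xi'}\|Y\|^2\le4\sum_a\mathbb E_{\xi,\xi'}\|Q_aYP_a\|^2. \tag{8}$$
Put $X_b=XP_b$ and $X_b'=X'P_b$. Because $X_b'=Q_bX_b'$, we have
$$Q_aYP_a=\sum_{b\ge a}Q_aX_bX_b'^TP_a .$$

Fix $b\ge a$ and condition on $\xi'$. Let $\Pi$ project onto the range of $X_b'^TP_a$. This space has dimension at most $k_a$ and lies in the range of $P_b$. Thus
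$$\|Q_aX_bX_b'^TP_a\|\le\|Q_aX_b\Pi\|\,\|X_b'\|,\qquad Q_aX_b\Pi=\sum_i\xi_i(Q_az_i)(1_{\{i\in K_b\}}\Pi g_i)^T .$$
By Lemma 6 and (2), Lemma 7 applies to the first factor with parameters $(k_a,\lambda_b)$. It then applies to $X_b'$ with parameters $(k_b,\lambda_b)$. Therefore
$$\mathbb E_{\xi,\xi'}\|Q_aX_bX_b'^TP_a\|^2\lesssim\alpha_a^2\alpha_b^2n^2\sqrt{k_a\lambda_b}\sqrt{k_b\lambda_b}=\alpha_a^2\alpha_b^2n^2\,2^{-(b-a)/2}s_b .$$
Apply Cauchy–Schwarz in $b$, with weights $2^{-(b-a)/4}$, and substitute into (8):
$$\mathbb E_{\xi,\xi'}\|Y\|^2\lesssim n^2\sum_{a\le b}2^{-(b-a)/4}\alpha_a^2\alpha_b^2s_b .$$
By Lemma 3 and (2), the right side has expectation $O(n^2)$ over the fresh sample. Hence $\mathbb E[1_{\mathcal E}\|Y\|]\lesssim n$. ∎

### C.4 Main Result

*Proof of Theorem 1.* Fix a pilot in $\mathcal E'$, and let $U_*=\sum_bQ_bHP_b$. The matrices $B_i$ are dependent because of the trimming, so we compare them with an independent sum.

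For a unit vector $v$, write $P_bv=\beta_bv_b$, with $\beta_b=\|P_bv\|$ and $v_b\in\mathbb B_b$. Then $\sum_b\beta_b^2\le1$. Define
$$\Phi_v(z,g)=\sum_b\beta_b\,\psi_{\tau_b}(v_b^Tg)\,Q_bz .$$

*Bias.* By Lemma 5 and (2),
$$\|\mathbb E\Phi_v-U_*v\|\lesssim\sum_b\beta_b\sqrt{s_b/n}\lesssim n^{-1/2}. \tag{9}$$

*Comparison.* On $\mathcal E$, consider the vector with entries $1_{\{i\in K_b\}}v_b^Tg_i-\psi_{\tau_b}(v_b^Tg_i)$. By Lemma 6 and (2), its support has size at most $2m_b+Cn\lambda_b/\tau_b^2\lesssim k_b^2/n$. Its squared norm is at most $2m_b\tau_b^2+Cn\lambda_b\lesssim n\lambda_b$.

Apply (4) and sum over $b$. For every unit $v$ and every choice of signs,
$$\Big\|\sum_i\xi_i\big(B_iv-\Phi_v(z_i,g_i)\big)\Big\|\lesssim\sqrt n\,V,\qquad V^2=\sum_b\alpha_b^2s_b. \tag{10}$$
Here $\mathbb EV^2\lesssim1$.

*Deviation.* Combining (10) with Lemma 8 gives
$$\mathbb E\Big[1_{\mathcal E}\sup_v\Big\|\sum_i\xi_i\Phi_v(z_i,g_i)\Big\|^2\Big]\lesssim n .$$
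For unit $u$ we have $|u^T\Phi_v|\le\omega_u(z)\sum_b\beta_b\|P_bg\|\le\omega_u(z)$. So $u^T\Phi_v$ has variance at most 4. Apply Lemma 2(d) to these functions, followed by Markov's inequality. For $x\ge\sqrt{32n}$,
$$\mathbb P\Big(\sup_v\Big\|\sum_i(\Phi_v(z_i,g_i)-\mathbb E\Phi_v)\Big\|>x\Big)\le4\Big(0.01+\frac{Cn}{x^2}\Big). \tag{11}$$
This is at most $0.05$ when $x$ is a large absolute multiple of $\sqrt n$.

*One run.* Each of $\mathcal E'$, $\mathcal E$ and $\{V\le C\}$ fails with probability at most $0.01$. Combine (9), (11), and (10) with all signs positive. We get $\|U-U_*\|\lesssim n^{-1/2}$ with probability at least $0.92$.

Symmetry of $H$ gives $\mathcal S(U_*)=Q_JHQ_J$ and $\|H-Q_JHQ_J\|\le2\|H(I-Q_J)\|$. The map $\mathcal S$ is linear and increases the spectral norm by a factor of at most 3. By Lemma 5, with probability at least $7/8$,
$$\|\mathcal S(U)-H\|\le3\|U-U_*\|+2\|H(I-Q_J)\|\le\Delta:=Cn^{-1/2}.$$

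*Amplification.* By Hoeffding's inequality, more than half of the runs are within $\Delta$ of $H$, except with probability $e^{-9R/32}\le\gamma$. In that case the selected ball has radius at most $2\Delta$ and contains one of these runs. Hence $\|\hat H-H\|\le3\Delta$. Undoing the normalization multiplies the error by $L/\sigma$. ∎

## D Proof of Theorem 2

By translation and scaling, take $x_0=0$, $\sigma=1$ and $L=10$. Put $m=d-1$ and write points as $(t,x)\in\mathbb R\times\mathbb R^m$.

Let $W=(G+G^T)/\sqrt2$, where $G$ is an $m\times m$ standard Gaussian matrix. Let $A=W+\theta I$, with $\theta\in\{0,\theta_1\}$ and $\theta_1=180\varepsilon\le1$. We turn the given algorithm into a test for $\theta$ that uses $N$ products with $A$.

**Step 1: A smooth family.** Define
$$\varphi_A(x)=\frac{x^TAx}{m+\|x\|^2},\qquad F_A(t,x)=-\sin(t+\varphi_A(x)).$$
Differentiation gives $\|\nabla\varphi_A\|\le2\|A\|/\sqrt m$. Except with probability $2e^{-m/4}\le\gamma$, we have $\|W\|\le3\sqrt m$. Then $\|A\|\le4\sqrt m$, and $F_A$ is 9-Lipschitz.

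The $(1,1)$ entry of SmoothHess for $F_A$ is
$$\Psi(A)=e^{-1/2}\,\mathbb E_x\sin\varphi_A(x),\qquad x\sim\mathcal N(0,I_m).$$
Put $\rho=\|x\|^2/(m+\|x\|^2)$. Given $x$, we have $\varphi_A(x)\sim\mathcal N(\theta\rho,2\rho^2)$, so
$$\mathbb E\Psi(A)=e^{-1/2}\,\mathbb E[e^{-\rho^2}\sin(\theta\rho)].$$
Cauchy–Schwarz gives $\mathbb E\rho\ge m^2/(2m^2+2m)\ge1/4$. Thus $\mathbb E\Psi=0$ when $\theta=0$, and $\mathbb E\Psi\ge e^{-3/2}\theta_1/8>5\varepsilon$ when $\theta=\theta_1$.

For symmetric $B$ we have $\mathbb E|x^TBx|\le\sqrt m\|B\|_F$. Hence $\Psi$ is $\sqrt{2/m}$-Lipschitz in $G$. By Gaussian concentration and $d\ge CN_*$,
$$\mathbb P(|\Psi-\mathbb E\Psi|>\varepsilon)\le2e^{-m\varepsilon^2/4}\le\gamma .$$

**Step 2: Passing to ReLU networks.** Fix $A$ with $\|A\|\le4\sqrt m$. In Steps 2 and 3, implied constants may depend on $d$ and on the cube chosen below, but not on $A$ or the mesh.

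Let $\pi$ be coordinatewise projection onto $[-M,M]^d$. Triangulate this cube by the standard (Kuhn) triangulation of a grid of mesh $h$. Give each vertex $y$ the value $F_A(y)+h^{3/2}\zeta_y$, with independent standard Gaussians $\zeta_y$. Let $\tilde F$ be the linear interpolant, and put $f=\tilde F\circ\pi$. This function is continuous and piecewise linear with finitely many pieces, so it is a ReLU network [22, Thm. 2.1].

There are $O(h^{-d})$ vertices. So for small $h$, we have $\max_y|\zeta_y|\le h^{-1/4}$ with probability at least $1-\gamma$. On this event, the values and piecewise gradients of $\tilde F$ differ from those of $F_A$ by $O(h^{1/4})$ on the cube. In particular, for small $h$, the function $f$ is 10-Lipschitz and $|f|\le2$.

For a bounded function, $H_{11}=\mathbb E[(t^2-1)f(t,x)]$ under the standard Gaussian. Choosing first $M$ large and then $h$ small gives $|H_{11}-\Psi(A)|\le\varepsilon/4$.

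**Step 3: Simulating the oracle.** For each point $p$, fix in advance a full-dimensional cell containing $p$ on which $\pi$ is affine and maps into one simplex. Let the oracle use the gradient on this cell. Its answer is then determined by the $d+1$ vertex values of that simplex.

Write $\pi(p)=(t,x)$. One product $Ax$ determines $F_A$ and $\nabla F_A$ at $\pi(p)$. The simulator reuses the values of vertices it has already seen. It gives each new vertex $y$ of the simplex the value
$$F_A(\pi(p))+\nabla F_A(\pi(p))^T(y-\pi(p))+h^{3/2}\zeta_y .$$
Given $A$ and the past, the true and simulated new values are independent Gaussians with standard deviation $h^{3/2}$, and their means differ by $O(h^2)$. The two transcripts are therefore within $O(Nh^{1/2})$ in total variation. This is at most $\gamma$ for small $h$.

Run the algorithm with the simulator, and declare $\theta=\theta_1$ if its output exceeds $2.5\varepsilon$. The test can fail through the norm of $A$, the deviation of $\Psi$, the vertex noise, the simulation, or the algorithm itself. So its error probability is at most $5\gamma$ under each hypothesis.

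**Step 4: The information bound.** We may assume that the vectors $v_1,v_2,\dots$ multiplied by $A$ are orthonormal. By rotation invariance and induction, given the first $j-1$ answers, the compression of $W$ to $\{v_1,\dots,v_{j-1}\}^\perp$ is again a Gaussian matrix of the same form.

The components of $Av_j$ along the earlier vectors are known by symmetry. Its component along $v_j$ is $\mathcal N(\theta,2)$. The remaining components are independent standard Gaussians. Each product thus adds $\theta_1^2/4$ to the relative entropy between the two transcript laws.

By the Bretagnolle–Huber inequality, the two error probabilities of any test sum to at least $\frac12e^{-N\theta_1^2/4}$. Hence
$$N\ge\frac4{\theta_1^2}\log\frac1{20\gamma}\ge\frac c{\varepsilon^2}\log\frac1\gamma,$$
where the last step uses $\gamma\le1/40$. ∎

## E Implementation Details

**Cost.** In each run, the pilot eigenvectors are obtained from the $n\times n$ Gram matrix. Computing them and expressing the fresh samples in that basis takes $O(dn^2+n^3)$ operations. All later steps of the run take place in dimension at most $n$.

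Problem (1) is a semidefinite program of size $O(n)$. It suffices to find a feasible point with additive error $\max_i\|g_i\|^2$. After normalization this error is at most $1\le n\lambda_b$, so Lemma 6 is unaffected.

Each output is stored as a basis of at most $n$ vectors together with a matrix of size at most $n\times n$. The distance between two outputs is computed in their joint span. With $N=2nR$, the total cost is $d\cdot\operatorname{poly}(N)$ arithmetic operations and $O(dN)+\operatorname{poly}(N)$ memory, excluding sampling. For diagonal $\Sigma$, each sample costs one gradient call and $O(d)$ further operations.

**Leading eigenvectors.** The coordinates of $\Sigma^{-1/2}\delta$ are orthonormal in $L^2$. Bessel's inequality gives $\|\Sigma^{1/2}H\|_F^2\le\mathbb E\|g\|^2$, so $\|H\|_F\le L/\sigma$.

Suppose $\|\hat H-H\|\le\varepsilon$. By Weyl's inequality, $\hat H$ has at most $L^2/(\sigma\varepsilon)^2$ eigenvalues of magnitude greater than $2\varepsilon$. Keeping only these eigenpairs gives a matrix within $3\varepsilon$ of $H$. They are computed from the small stored matrix, so no $d\times d$ matrix is needed.
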